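# The Complexity of Strict Minimum Message Length Inference for a Single Observation

Claude

*Autonomous unpublished manuscript*

**Strict Minimum Message Length (SMML) inference explains an observation by optimizing a code for all the observations that might have been made. We ask how hard it is to find the estimate for the observation actually made, when the prior is fixed and the input is a list of counts in binary. We construct priors for which this is PSPACE-hard in the binomial case and NEXP-hard in the trinomial case. Their densities are continuous and, up to normalization, computable in polynomial time. Both results hold for every estimator whose expected message length for $N$ trials is within $N^{-3}$ of the minimum. At this accuracy the binomial case can be solved in polynomial space. For our trinomial prior there is, unconditionally, a constant $c>0$ such that no algorithm runs in time $O(N^c)$, and none runs in time polynomial in $N$ unless EXP = NEXP.**

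## 1. INTRODUCTION

A criterion for inductive inference says which model best explains some data. Our subject is the work needed to find that model under one particular criterion.

The Minimum Message Length principle judges a model by the length of a message which states the model and then uses it to encode the data. Its exact form is Strict Minimum Message Length (SMML) inference, due to Wallace and Boulton [1]; see also [2, 3]. The possible data are divided into parts, each part receives a model, and the whole arrangement is chosen to minimize the expected message length.

Farr and Wallace [4] studied the complexity of this optimization. They proved it NP-hard in general and solved the binomial case with $N$ trials in $O(N^2)$ operations. They left open whether the trinomial case can be solved in time polynomial in $N$. Later work gives numerical methods in one dimension [5] and describes the geometry of the parts [6, 7]. The related $k$-means problem is NP-hard in the plane [8]. There the data may be placed at will, whereas a distribution of data arising from a prior has been blurred by sampling noise.

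Farr and Wallace pointed out that an SMML estimate involves all possible data, and they therefore measured complexity against the size of the data space. This leaves a basic question unanswered. A statistician has one prior and one observation, and needs one estimate. Counts from $N$ trials occupy $O(\log N)$ bits, and the maximum likelihood estimate takes time polynomial in that length. Can the SMML estimate be found as quickly, without constructing the rest of the partition?

We show that in general it cannot. We construct one trinomial prior for which the problem is NEXP-hard (Theorem 5). This gives a lower bound of a fixed power of $N$, with no unproved assumption. Unless EXP = NEXP, it also excludes time polynomial in $N$, and so answers the trinomial question negatively even for a fixed prior (Corollary 6). Many-one NP-hardness is unsuitable for this last purpose: with a fixed prior and unary counts the inputs form a sparse set, so it would imply P = NP [9].

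Even the binomial case is hard on this scale. It can be solved in polynomial space, and for one prior it is PSPACE-hard (Theorem 4). Thus the algorithm of [4] cannot be replaced by one polynomial in $\log N$ unless P = PSPACE.

All these statements concern estimators within $N^{-3}$ of the minimum expected message length, and priors whose densities are continuous and computable in polynomial time up to normalization. The hard priors are specially built, although they can be arbitrarily close to uniform in total variation. The hardness does not lie in remote digits of the estimate. It is already hard to tell whether the estimate is less than $0.1$ or more than $0.8$ standard errors from the maximum likelihood estimate.

Succinct inputs often raise the complexity of a problem [10], and tiling can be NEXP-complete when the only input is a size in binary [11]. Here the task is to make a fixed statistical model compute at all. We start from the 'ideal parts' of [3, 4]. For a flat prior on a line these are intervals of equal length, as in the theory of quantization [12], and their common offset, or *phase*, is free. A faint ripple in the prior can steer the phase, much as in the Frenkel–Kontorova model [13]. We steer it through a maze like those of [14]. In two dimensions, parallel lines of prior mass interact through the tails of their data, and we use this to obtain couplings like those of a spin glass [15]. The device of placing all instances inside one computable function comes from the complexity theory of real functions [16, 17].

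Section 2 defines the problem. Sections 3 and 4 show how to control the phase, first for normal data and then for counts. We then treat the binomial case (Section 5) and the trinomial case (Section 6).

## 2. SMML INFERENCE

Each of $N$ trials has $d+1$ outcomes, where $d=1$ or $2$. The data $x$ is the vector of counts, a model $\theta$ is a probability vector, and $f(x|\theta)$ is the multinomial likelihood. A prior density $h$ gives the marginal $r(x)=\int f(x|\theta)h(\theta)\,d\theta$. We use natural logarithms.

An *estimator* $m$ maps data to models. If $q(\theta)$ is the $r$-probability that $m(x)=\theta$, its expected message length is

$$I(m)=-\sum_x r(x)\ln\big(q(m(x))f(x|m(x))\big).$$

An SMML estimator attains the minimum $I_N^*$. A sequence $(m_N)$ of estimators is *accurate* if $I(m_N)\le I_N^*+N^{-3}$ for all $N$. This tolerance avoids exact comparison of real numbers. Our lower bounds apply to all accurate sequences, and hence to exact SMML estimators however ties are broken.

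A prior is *explicit* if its density is proportional to a polynomial time computable function on the closed simplex [16]. This means that values at rational points can be found to $t$ bits in polynomial time, and that points within $2^{-\mathrm{poly}(t)}$ have values within $2^{-t}$.

**SMML ESTIMATE**
**Given:** $d$ and an explicit prior.
**Input:** counts $x$ in binary, with sum $N$.
**Output:** $m_N(x)$ to within $1/N$ in each coordinate, where $(m_N)$ is an accurate sequence of the algorithm's choosing.

The distance of $\theta$ from the maximum likelihood estimate, in standard errors, is

$$\mathrm{dist}(x,\theta)=\Big(\sum_k (N\theta_k-x_k)^2/x_k\Big)^{1/2}.$$

We say that a prior *encodes* a language $\mathcal K$ if there is a polynomial time map from strings $w$ to counts $x$ such that, for every accurate sequence, $\mathrm{dist}(x,m_N(x))$ is below $0.1$ when $w\in\mathcal K$ and above $0.8$ otherwise.

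A *code* is a list of entries $(\theta_j,q_j)$ with positive weights $q_j$ of finite sum. We do not require the sum to be one. If $m(x)=\theta_{j(x)}$, then $\ln t\le t-1$ gives

$$I(m)+1\le\sum_j q_j-\sum_x r(x)\ln\big(q_{j(x)}f(x|\theta_{j(x)})\big).\tag{1}$$

Equality holds for the estimator's own code, in which each model has weight $q(\theta_j)$.

We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$, and $\|t\|$ for the distance from $t$ to the nearest integer. The standard normal density is $\varphi$, and $\xi$ is a standard normal variable. The letters $c$ and $C$ denote positive constants which may change from line to line.

## 3. IDEAL PARTS AND PHASES

In this section the data is a point $z=(u,y)$ of the plane, normally distributed about the model with identity covariance. Put

$$a=\sqrt{12},\qquad P(v)=\tfrac32-6\|v\|^2.$$

The function $P$ has mean $1$.

### 3.1. Programmes

A *programme* of integer size $A\ge2$ consists of positive integers $H,K,\Gamma$ with $H,\Gamma,e^{K^2}\le A$, and non-negative *potentials*

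$$V_i(t,\alpha)=\sum_{|k|\le K}c_{ik}(t)e^{2\pi\mathrm ik\alpha}\qquad(1\le i\le H).$$

The coefficients must vanish outside $[0,1]$, be bounded by $A$, and be $A$-Lipschitz.

Put $L=A^{C_0}$, where $C_0$ is a large absolute integer. The notation $\tilde O$ hides powers of $A$ and $\ln L$ whose exponents do not depend on $C_0$. We write $o(1)$ for $\tilde O(L^{-c})$. Such terms are uniformly as small as we please when $C_0$ is large.

Choose a rational $R>0$ with $\varphi(R)/R$ within a factor of two of $\Gamma/L^2$. Then $R$ is large, and for fixed $\lambda>0$,

$$cL^{-2\lambda^2}\le\varphi(\lambda R)\le\tilde O(L^{-2\lambda^2}).\tag{2}$$

*Row* $i$ is the line $y=2Ri$. Write $\varphi_i(y)=\varphi(y-2Ri)$ and $\omega=\sum_{i=1}^H\varphi_i$.

Let $B(t)=\exp(-\tau^3/(1+\tau^2))$, where $\tau$ is the distance from $t$ to $[-1,2]$. Then $B(t)\asymp e^{-|t|}$ and $|B'|,|B''|\le CB$. Hence $\rho(u)=\mathbb E\,B((u+\xi)/L)$ satisfies

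$$\rho(u)=B(u/L)(1+O(L^{-1})),\quad(\ln\rho)'=O(L^{-1}),\quad(\ln\rho)''=O(L^{-2}).\tag{3}$$

The Fourier series of $P$ gives

$$P^*(v):=\mathbb E\,P(v+\xi/a)=1-\sum_{k\ne0}\lambda_ke^{2\pi\mathrm ikv},\qquad\lambda_k=\frac{3(-1)^k}{\pi^2k^2}e^{-\pi^2k^2/6}.$$

No $\lambda_k$ vanishes, so we may set $g_i(t,v)=\sum_{0<|k|\le K}c_{ik}(t)\lambda_k^{-1}e^{2\pi\mathrm ikv}$. This function is real, its size and Lipschitz constant are $\tilde O(1)$, and

$$-\int_0^1g_i(t,v)P^*(v-\alpha)\,dv=V_i(t,\alpha)-c_{i0}(t).\tag{4}$$

The prior of the programme is the unnormalized measure with linear density

$$B(u/L)+L^{-2}g_i(u/L,u/a)$$

on row $i$. Let $r_1$ be the resulting density of the data. Without the ripples $g_i$ it would be $r_0(u,y)=\rho(u)\omega(y)$. We have $\int r_0=O(HL)$ and $|r_1-r_0|\le\tilde O(L^{-2})r_0$.

For a code with models $(u_j,y_j)$ and weights $q_j$, define the *surpluses*

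$$s_j(u,y)=\frac32-\frac{(u-u_j)^2}2+\ln\frac{q_j\varphi(y-y_j)}{a\,r_0(u,y)},\qquad s=\max\big(-1,\max_js_j\big),$$

and the *energy* $E=\sum_jq_j-\int r_1s$. Apart from an additive constant and the floor at $-1$, this is the right side of (1) with the best choice of $j$ at each point. Let $E_0$ be the same expression with $r_0$ in place of $r_1$.

A *route* of speed $\nu$, where $1\le\nu\le A$, is a list $\beta$ of $\nu$-Lipschitz functions $\beta_1,\dots,\beta_H$ on $[0,1]$ with $\beta_i-\beta_{i+1}\equiv\frac12\pmod1$ at both endpoints.

**PROPOSITION 1.** *For each programme there is an even function $W\ge0$ of period one, with*

$$W(\tfrac12)=0,\qquad W(0)\ge c\Gamma,\qquad|W(v)-W(v')|\le C\Gamma|v-v'|,\tag{5}$$

*for which the following holds. Define*

$$\mathcal P(\alpha)=\sum_{i\le H}\int_0^1V_i(t,\alpha_i(t))\,dt+\sum_{i<H}\int_0^1W(\alpha_i(t)-\alpha_{i+1}(t))\,dt.$$

*Each route $\beta$ of speed $\nu$ has a code $\mathcal C_\beta$, with models on the rows and $\max_js_j>-1$ everywhere, such that every code with $E\le E(\mathcal C_\beta)+1/L$ has continuous piecewise linear phases $\alpha_1,\dots,\alpha_H$ satisfying:*

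*(a) $\mathcal P(\alpha)\le\mathcal P(\beta)+CH\nu^2$.*

*(b) $\sum_i\int_0^1\alpha_i'^2\le C(\mathcal P(\beta)+H\Gamma+H\nu^2)$.*

*(c) Suppose that $0\le u\le L$, $|y-2Ri|\le1$ and $b=\|u/a-\alpha_i(u/L)\|\le0.26$. Then one entry has $s_j(u,y)>1$ and all others have surplus below $-1$. That entry has $y_j=2Ri+o(1)$ and $|u_j-u|=ab+o(1)$.*

*All constants are absolute.*

### 3.2. Proof of Proposition 1

**Step 1: ideal parts.** The definition of surplus can be written as

$$r_0e^{s_j}=(e^{3/2}/a)\,q_j\,e^{-(u-u_j)^2/2}\varphi(y-y_j).\tag{6}$$

Fix $y$ and put $\sigma(y)=s_j(u_j,y)$. We claim that

$$\int r_0s_j^+\,du=q_j\varphi(y-y_j)\big(\psi(\sigma(y))+O(L^{-2})\big),\qquad\psi(\sigma)=(2\sigma^+/3)^{3/2}e^{3/2-\sigma}.\tag{7}$$

The integrand is the right side of (6) multiplied by $F(s_j)$, where $F(t)=t^+e^{-t}$ is bounded and Lipschitz. By (3),

$$s_j(u_j+v,y)=\sigma-v^2/2-bv+O(v^2/L^2),\qquad b=O(1/L).$$

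The last term contributes only to the error in (7). Substitute $v=v'-b$ and average over $\pm v'$. Then $b$ enters only through $b^2$ and $\cosh(bv')$, so setting $b=0$ makes another error of the same order. Direct integration now gives (7).

The function $\psi$ has its maximum $1$ at $3/2$, and $1-\psi(\sigma)\ge c\min(1,(\sigma-\frac32)^2)$. At this maximum the surplus is positive on an interval of length about $a$. This interval is the ideal part.

For a large constant $C_1$ put

$$d_j(y)=(1+C_1L^{-2})q_j\varphi(y-y_j)-\int r_0s_j^+\,du,\qquad D_j=\int d_j,\qquad\Delta=\sum_js_j^+-s.$$

All three are non-negative, and

$$\mathcal L:=\sum_jD_j+\int r_0\Delta=E_0+C_1L^{-2}\sum_jq_j.\tag{8}$$

Thus $D_j$ charges an entry for not being ideal, and $\Delta$ charges for gaps and overlaps.

Let $Y$ be the height of a row nearest to $y_j$, and let $e_j=|y_j-Y|+|\ln(q_j/(a\rho(u_j)))|$. Then

$$D_j\ge cq_j\min(1,e_j^2).\tag{9}$$

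Indeed, (7) gives

$$D_j\ge cq_j\Big(L^{-2}+\int\varphi(y-y_j)\min\big(1,(\sigma(y)-\tfrac32)^2\big)\,dy\Big).$$

If $\tau=y_j-Y$ has $|\tau|\le1$, then on $|y-Y|\le1$,

$$\sigma(y)-\tfrac32=\ln\frac{q_j}{a\rho(u_j)}-\frac{\tau^2}2+\tau(y-Y)+O(L^{-2}),$$

and (9) follows. If $|\tau|>1$, take $y$ between $1$ and $2$ units from $y_j$ in the direction of $Y$. There

$$\sigma'(y)=y_j-\sum_i2Ri\,\varphi_i(y)/\omega(y)=\tau+O(Re^{-2R}).$$

So $|\sigma'|\ge\frac12$ on this interval, and again (9) follows.

**Step 2: codes of low energy.** Consider a code with $E\le\tilde O(1/L)$. By (6), $\int r_0e^s\le C(HL+\sum q_j)$. Apply $s\le\eta e^s+\ln(1/\eta)$ with a small constant $\eta$. This gives $\int r_1s\le\frac12\sum q_j+O(HL)$, and therefore

$$\sum q_j=O(HL),\qquad\int r_0s^2=O(HL).\tag{10}$$

Hence $|E-E_0|=\tilde O(1/L)$ and $\mathcal L=E_0+O(H/L)=\tilde O(1/L)$.

Call an entry *regular* if $e_j\le L^{-1/4}$, and assign it to its nearest row. By (9), the irregular entries have total weight $\tilde O(L^{-1/2})$.

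Put $T=3+2\ln A$. We work in the range $|u|\le2LT$, where $1/\rho=\tilde O(1)$. In the strip $|y-2Ri|\le R/4$, (2) gives $1/r_0=\tilde O(L^{1/8})$. So only regular entries of row $i$ can have surplus at least $-1$ there. For those entries, whenever $|y-2Ri|\le2R$,

$$s_j=\frac32-\frac{(u-u_j)^2}2+\ln\frac{\varphi_i}{\omega}+O\Big(e_j(1+|y-2Ri|)+\frac{|u-u_j|}L\Big).\tag{11}$$

Suppose that two of their abscissae were within distance $3$, or that an interval of length $4$ contained none. Since $3<a<4$, (11) would give $\Delta\ge c$ on a rectangle of constant area next to the row. This contradicts $\mathcal L=\tilde O(1/L)$. We may therefore number them consecutively, with $u_{k+1}-u_k=a+\delta_k\in[3,4]$.

Suppose that $|\delta_k|>C(e_k+e_{k+1}+1/L)$. Consider the points within $1$ of the row whose abscissa is within $|\delta_k|/4$ of $(u_k+u_{k+1})/2$. If $\delta_k<0$, two surpluses there exceed $c|\delta_k|$. If $\delta_k>0$, all surpluses are below $-c\delta_k$. Either way $\Delta\ge c|\delta_k|$. These rectangles are disjoint, so (8) and (9) give, summing over all rows,

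$$\sum\rho(u_k)\delta_k^2\le C(\mathcal L+H/L).$$

In particular, every $\delta_k$ is $\tilde O(L^{-1/2})$.

Define $\alpha_i(u_k/L)=u_k/a-k$, interpolate linearly, and extend by constants. Then

$$\sum_i\int_0^1\alpha_i'^2\le C(L\mathcal L+H),\tag{12}$$

and $\alpha_i(u/L)$ has slope $\tilde O(L^{-1/2})$ as a function of $u$. Put $p_i(u)=P(u/a-\alpha_i(u/L))$. For $|u|\le LT$ and $|y-2Ri|\le2R$, the largest surplus among the regular entries of row $i$ is

$$p_i(u)+\ln(\varphi_i/\omega)+\tilde O(L^{-1/4}).\tag{13}$$

Part (c) follows from (11), since $\frac32-6(0.26)^2>1$ and $\frac32-6(0.74)^2<-1$.

**Step 3: the ripples.** Write $\hat g_i(u)=g_i(u/L,u/a)$. Then

$$E-E_0=-L^{-2}\sum_i\iint(\hat g_i*\varphi)(u)\,\varphi_i(y)\,s(u,y)\,du\,dy.$$

The measure $|\hat g_i*\varphi|\varphi_i$ is at most $\tilde O(1)r_0$. It gives mass $\tilde O(L^{7/8})$ to the set where $|y-2Ri|>R/4$ or $u\notin[-L,2L]$. By (10) and the Cauchy–Schwarz inequality, this set contributes $\tilde O(L^{15/16})$ to the integral. Elsewhere $s=p_i+\tilde O(L^{-1/4})$.

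Move the convolution onto $p_i$. Since the phase varies slowly,

$$(p_i*\varphi)(u)=P^*(u/a-\alpha_i(u/L))+\tilde O(L^{-1/2}).$$

Average over successive intervals of length $a$, holding $t=u/L$ fixed on each, and use (4). We obtain

$$L(E-E_0)=\sum_i\int_0^1V_i(t,\alpha_i)\,dt-Q_1+o(1),\qquad Q_1=\sum_i\int_0^1c_{i0}.\tag{14}$$

**Step 4: interaction between rows.** For $p\in[-1,2]^H$ define

$$\Omega(p,y)=\sum_i\varphi_ip_i-\omega\max_i\big(p_i+\ln(\varphi_i/\omega)\big).$$

Always $\max_i\varphi_i\ge\omega/3$, so $|\Omega|\le C\omega$. If one $\varphi_i$ exceeds $(1-e^{-4})\omega$, the maximum in the definition is attained at that $i$. Together these observations give

$$|\Omega|\le C(\omega-\max_i\varphi_i),\qquad\int|\Omega|\,dy=O(H\Gamma/L^2).\tag{15}$$

We can also write

$$\Omega=-\sum_i\varphi_i\ln\frac{\varphi_i}\omega-\sum_i\varphi_i\max_k\Big(p_k-p_i+\ln\frac{\varphi_k}{\varphi_i}\Big).$$

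The first sum does not involve $p$. For $y=2Ri+v$ with $|v|\le2R$, the inner maximum is $\sum_\pm(p_{i\pm1}-p_i\pm2Rv-2R^2)^+$, with absent rows omitted. Larger $|v|$ contribute $\tilde O(L^{-8})$ to the integral. Hence, for a constant $G_0$,

$$\int\Omega\,dy=G_0-\sum_{i<H}G(p_i-p_{i+1})+\tilde O(L^{-8}),\qquad G(b)=\sum_\pm\mathbb E\,(2R\xi-2R^2\pm b)^+.$$

The function $G$ is even, and for $|b|\le3$,

$$G''(b)=\frac1{2R}\sum_\pm\varphi\Big(R\pm\frac b{2R}\Big)\asymp\frac\Gamma{L^2}.$$

Put

$$\bar G(\alpha)=\int_0^1G(P(v)-P(v-\alpha))\,dv,\qquad W(\alpha)=L^2\big(\bar G(\tfrac12)-\bar G(\alpha)\big).$$

For $0\le\alpha\le1$, the periodic function $P(v)-P(v-\alpha)$ has two linear pieces, running between the values $\pm6\alpha(1-\alpha)$. So $\bar G(\alpha)$ is the average of $G$ between these values. This proves all the stated properties of $W$.

Averaging over periods as in Step 3 gives

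$$L\int_{|u|\le LT}\rho(u)\int\Omega(p(u),y)\,dy\,du=Q_0+\sum_{i<H}\int_{-T}^TB(t)W(\alpha_i-\alpha_{i+1})\,dt+o(1),\tag{16}$$

where $Q_0=O(H\Gamma)$ does not depend on the phases.

**Step 5: the code of a route.** Extend $\beta$ by constants outside $[0,1]$. On row $i$, place a model at each solution $u_k$ of $u/a-\beta_i(u/L)=k\in\mathbb Z$, with weight $a\rho(u_k)$. This is $\mathcal C_\beta$. Its spacings are $a+O(\nu/L)$.

The largest surplus from row $i$ is exactly $\hat p_i(u)+\ln(\varphi_i/\omega)$, where

$$\hat p_i(u)=\max_k\Big(\frac32-\frac{(u-u_k)^2}2+\ln\frac{\rho(u_k)}{\rho(u)}\Big)=P(u/a-\beta_i(u/L))+\tilde O(1/L).$$

Thus $\max_js_j\ge-\ln2-o(1)>-1$, and

$$E_0=\sum_i\Big(\sum_ka\rho(u_k)-\int\rho\hat p_i\Big)+\iint\rho\,\Omega(\hat p,y).$$

Each bracket is the value of $E_0$ for a single row. In the decomposition (8) for that row, $D_k=O(\rho(u_k)/L^2)$ by (7). Also $\Delta=O(\nu/L)$, and $\Delta$ vanishes except within $O(\nu/L)$ of the midpoints. So each bracket is $O(\nu^2/L)$.

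By (15), the range $|u|>LT$ contributes $O(1/L)$ to the last integral. The calculations (14) and (16) apply with $\beta$ in place of $\alpha$, and $W(\beta_i-\beta_{i+1})$ vanishes outside $[0,1]$. Therefore

$$L\,E(\mathcal C_\beta)=Q_0-Q_1+\mathcal P(\beta)+O(H\nu^2).\tag{17}$$

In particular, Step 2 applies to every code in the proposition.

**Step 6: extra models between rows do not help.** For a code as in Step 2 we claim that

$$\mathcal L\ge\int_{|u|\le LT}\rho(u)\int\Omega(p(u),y)\,dy\,du-o(1)/L.\tag{18}$$

For $i<H$, let $Z_i$ be the set of $y$ within $R/100$ of $(2i+1)R$. By (2) and (15), values of $y$ outside these zones contribute $\tilde O(L^{-1.04})$ to the right side.

Fix $y\in Z_i$, so that $\omega(y)=\tilde O(L^{-1.96})$, and let $|u|\le LT$. Let $\mathcal M$ be the set of regular entries of rows $i$ and $i+1$, and let $s_{\mathcal M}$ be their largest surplus. By (13), $s_{\mathcal M}>-1$ and

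$$s_{\mathcal M}^-\le e^{-2R|y-(2i+1)R|}+\tilde O(L^{-1/4}).\tag{19}$$

Regular entries of other rows have surplus below $-1$. Considering whether or not $s=s_{\mathcal M}$, we find

$$\Delta\ge\Big(\sum_{j\in\mathcal M}s_j^+-s_{\mathcal M}\Big)-\sum_{j\text{ irregular}}s_{\mathcal M}^-\,\mathbf 1\{s_j>-1\}.\tag{20}$$

Integrate the bracket against $r_0$ over $|u|\le LT$, and add $d_j(y)$ for those $j\in\mathcal M$ with $|u_j|\le LT$. The terms $s_j^+$ cancel, apart from $O(\omega)$ at the two ends. What remains is at least

$$\sum_{j\in\mathcal M,\ |u_j|\le LT}q_j\varphi(y-y_j)-\int_{|u|\le LT}r_0s_{\mathcal M}\,du-O(\omega).$$

Since $P$ has mean one, row $k\in\{i,i+1\}$ contributes $\varphi_k\int_{|u|\le LT}\rho p_k+\tilde O(L^{3/4})\omega$ to the sum. By (13), the whole expression is

$$\int_{|u|\le LT}\rho\,\Omega\,du+\tilde O(L^{3/4})\omega.$$

The error integrates over the zones to $\tilde O(L^{-1.21})$.

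It remains to pay for the last term of (20). By (6), wherever $s_j>-1$ we have $r_0\le Cq_j\varphi(u-u_j)\varphi(y-y_j)$. With (19), this bounds the total contribution of an irregular entry $j$ by $O(q_j/R)$. If $y_j$ is more than $1$ from every row, that is less than $D_j$, since $D_j\ge cq_j$. Otherwise the contribution is at most

$$Cq_j\Pr(|\xi|\ge0.99R-1)\le q_j/L,$$

which is again less than $D_j$, since $D_j\ge cq_jL^{-1/2}$. No part of (8) has been used twice, so (18) follows.

**Step 7: comparison.** By (14), (17) and $\mathcal L=E_0+O(H/L)$,

$$L\mathcal L+\sum_i\int_0^1V_i(t,\alpha_i)\,dt\le Q_0+\mathcal P(\beta)+O(H\nu^2).$$

Since $W\ge0$, (16) and (18) now give (a). Since $V_i\ge0$, (12) gives (b). □

When $H=1$ and all models lie on the row, the surpluses do not depend on $y$. The proposition therefore also covers normal data on a line.

## 4. CONSTRUCTING A FIXED PRIOR

Suppose that each string $w$ has a programme, a distinguished row $i_0$, and an interval $J\subseteq[0,1]$ of length at least $1/A$. Suppose that $A,H,K,\Gamma,i_0$ and $J$ are computable in polynomial time, as is $c_{ik}(t)$ to any requested number of bits.

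We say that this family *decides* $\mathcal K$ if each $w$ has a route $\beta$ with the following property. For any $W$ as in Proposition 1, conditions (a) and (b) force $\alpha_{i_0}$ to lie, throughout $J$, within $1/400$ of $0$ if $w\in\mathcal K$, and within $1/400$ of $\frac14$ otherwise. Distances between phases are taken modulo one.

**LEMMA 2.** *Suppose that such a family decides $\mathcal K$, and let $\varepsilon>0$. Then some explicit trinomial prior within $\varepsilon$ of uniform in total variation encodes $\mathcal K$, with $\log N=O(|w|+\log A)$. If $H=1$ for all $w$, the same holds for a binomial prior.*

*Proof.* We first construct the prior. Number the strings $k=1,2,\dots$ in order of length, and choose a small rational $\varepsilon'>0$. Increase the size $A$ of programme $k$, if necessary, to at least $k/\varepsilon'$. Put $N=L^{100}$.

Let $\theta^{(k)}$ lie at distance $\varepsilon'/(2k)$ from the centre of the simplex, in a fixed direction. Using the first $d$ coordinates, set

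$$z(\theta)=\sqrt N\,\Sigma^{-1/2}(\theta-\theta^{(k)}),$$

where $\Sigma$ is the covariance of one trial under $\theta^{(k)}$. The points $z(x/N)$ lie on a lattice whose cells have volume $v\asymp N^{-d/2}$ and diameter $O(N^{-1/2})$.

Cut off the programme's prior linearly between $|u|=L^2$ and $|u|=2L^2$. If $d=2$, also spread each row vertically with a triangular kernel of half-width $L^{-20}$. Let $h_k(\theta)$ be $L^{-21}$ times the resulting density at $z(\theta)$. Then $h_k\le C/L\le1/k$.

Let $h_0$ be $0$ within $\varepsilon'$ of the centre, $1$ beyond $2\varepsilon'$, and linear in the distance between. Take $h$ proportional to $h_0+\sum_kh_k$.

The ball $|z|\le3L^4$ has radius $O(L^{-46})$ in the simplex, so it meets the support of no summand except $h_k$. To evaluate the sum to $t$ bits we may ignore all $k>2^{t+1}$. The one remaining relevant $k$ can be found from $\theta$, and its string has length $O(t)$. The retained summands have Lipschitz constants $2^{\mathrm{poly}(t)}$. Thus $h$ is explicit. Its distance from uniform is $O(\varepsilon')$.

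Now fix $k$ and an accurate estimator $m$ for the corresponding $N$. For any code put

$$\ell(x)=\min_j\big(-\ln(q_jf(x|\theta_j))\big),\qquad\Phi=\sum_jq_j+\sum_xr(x)\min(\ell(x),L^7).$$

Adding each model $x/N$ with weight $N^{-6}$ costs $O(N^{-4})$. It makes $\ell=O(\ln N)$ everywhere, because $f(x|x/N)\ge(N+1)^{-d}$. By (1), the code of $m$ therefore minimizes $\Phi$ to within $2N^{-3}$.

Call an entry *near* if $|z(\theta_j)|\le L^4$. We compare the code of $m$ with the code obtained by replacing its near entries by the near entries of $\mathcal C_\beta$. Here weights in Section 3 are multiplied by the factor $\kappa\asymp L^{-21}N^{-d/2}$ with which the programme's prior occurs in $h$. All weights in both codes are at most one.

Hoeffding's inequality bounds by $Ce^{-ct^2}$ the probability that $z(x/N)$ is at least $t$ from $z(\theta)$. It has three consequences. A near entry can affect $\min(\ell,L^7)$ only where $|z|\le2L^4$, and data from the other summands falls there with probability at most $e^{-cL^8}$. Data from $h_k$ leaves the window $|z|\le L^3$ with probability at most $e^{-cL^6}$. Inside this window, only near entries can give a length below $L^7$.

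For $x$ in the window, $z$ in its cell, and $|z(\theta)|\le L^4$, Stirling's formula gives

$$\ln f(x|\theta)=\ln v-\tfrac d2\ln2\pi-\tfrac12|z-z(\theta)|^2+O(L^{12}/\sqrt N).$$

So the length given by a near entry is

$$\ell_0(z)-s_j(z)+O(L^{-38}),\tag{21}$$

where $\ell_0=O(L^6)$ is independent of the code. Hence $\min(\ell,L^7)\ge\ell_0-s-O(L^{-38})$. For the replacement code there is equality up to this error, since its largest surplus exceeds $-1$.

On the window, the data from $h_k$, spread uniformly over cells, has density $\kappa r_1$ up to an $L^1$ error of $\kappa\tilde O(L^{-19})$. There $|s|=O(L^6)$. Outside the window $|s|=O(|z|^2)$, and $\int r_1|s|\le e^{-L}$ over that region. Comparing the two values of $\Phi$, we conclude that the near entries of $m$ have energy

$$E\le E(\mathcal C_\beta)+\tilde O(L^{-13})+2N^{-3}/\kappa\le E(\mathcal C_\beta)+1/L.$$

Proposition 1 therefore applies to them.

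Choose $u\in a\mathbb Z$ with $u/L$ in the middle third of $J$. In polynomial time we can find counts $x$ with $z(x/N)$ within $O(N^{-1/2})$ of the point of row $i_0$ with abscissa $u$. Then $r(x)\ge c\kappa v\ge cL^{-221}$, whereas $N^{-3}=L^{-300}$. By (1), the entry used by $m$ at $x$ must give a length within $o(1)$ of $\ell(x)$. By (21), it is the distinguished entry in (c). Thus

$$\mathrm{dist}(x,m(x))=a\,\|\alpha_{i_0}(u/L)\|+o(1).$$

Since $a/4=0.866\ldots$, this is below $0.1$ if $w\in\mathcal K$ and above $0.8$ otherwise. □

We shall confine phases as follows. Divide $[0,1]$ into $S$ equal *stages*. In a stage, a row may be given between $1$ and $K$ *tracks* $\gamma_l(t)$, which are linear functions with slope at most $S$ in absolute value. Its potential then includes the term

$$\Lambda\|St\|\prod_l\sin^2\pi(\alpha-\gamma_l(t)).\tag{22}$$

This has degree at most $K$ in $\alpha$. It vanishes on the tracks and at the ends of the stage.

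**LEMMA 3.** *Let $Y\ge1$, $0<\eta<1$ and $\Lambda\ge2000\,Y^3S^2\eta^{-2K-4}$. If $\int_0^1\alpha_i'^2\le Y$ and $\int_0^1V_i(t,\alpha_i)\,dt\le Y$, then at every time in a stage with tracks, $\alpha_i$ is within $\eta$ of a track.*

*Proof.* Otherwise, by the Cauchy–Schwarz inequality, it stays more than $\eta/2$ from all the tracks on a subinterval of length $b=\eta^2/(16YS)$. The integral of (22) there is at least $\Lambda\eta^{2K}b^2/4>Y$. □

If the route $\beta$ follows the tracks, the bounds in (a) and (b) do not depend on $\Lambda$. We may therefore choose $Y$ first, then $\Lambda$, and finally $A$.

## 5. THE BINOMIAL CASE

We begin with the upper bound. Farr and Wallace [4] show that the parts of a binomial SMML partition are intervals, so that finding them is a shortest path problem. Savitch's recursion [18] solves it in little space.

**ALGORITHM 1.** Finding one binomial estimate in polynomial space.

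1. Input: $N$ and the number $x$ of successes. Put $\eta=(2N)^{-10}$.
2. For an interval $X$ of integers, and multiples $\theta\in(0,1)$ and $q\in(0,1]$ of $\eta$, define a cost by evaluating
$$q-\sum_{x'\in X}r(x')\ln(qf(x'|\theta))$$
to within $\eta$, as a multiple of $\eta$. The cost of $X$ is the minimum over $\theta$ and $q$.
3. Regard the interval from $i$ to $j-1$ as an edge from $i$ to $j$, for $0\le i<j\le N+1$. Whenever a distance is needed, compute it recursively, trying every middle vertex and halving the allowed number of edges.
4. Follow a shortest path from $0$ to $N+1$, always taking the least possible next vertex, until an edge covers $x$.
5. Output: the least minimizing $\theta$ for that edge.

**THEOREM 4.** *For every explicit binomial prior, SMML ESTIMATE can be solved in polynomial space. For every $\varepsilon>0$, some explicit binomial prior within $\varepsilon$ of uniform in total variation encodes a PSPACE-complete language.*

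*Proof.* Each logarithm in Step 2 has size $O(N\ln2N)$. Since the prior is explicit, Riemann sums give $r(x')$, and hence the costs, to sufficient accuracy in polynomial space. The recursion has depth $O(\log2N)$.

Take an SMML code, round its weights upwards, and round its models towards $\frac12$ into $(0,1)$. This increases the right side of (1) by at most $(5N+1)\eta$. Errors in the edge costs add at most $2(N+1)\eta$. By (1), the algorithm's estimator is accurate.

For hardness we use the true quantified Boolean formulas [19]. Let the formula have $n$ quantifiers. Take $H=\Gamma=1$, and let *level* $l$ mean the phase $l/(4n+4)$. Write $l\to l'$ for a track joining two levels across one stage.

For each subformula with $k$ quantifiers remaining and the earlier variables assigned, we define a maze using levels from $-k$ to $k$.

If $k=0$, the maze has one stage. It contains $0\to0$ if the subformula is true, and no track otherwise.

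If $k>0$, let $M_0$ and $M_1$ be the mazes for the two values of the next variable. For a universal quantifier, use $M_0$ followed by $M_1$, with a stage $\{0\to0\}$ before, between and after them. For an existential quantifier, use in order:

1. the stage $\{0\to0,\ 0\to k\}$;
2. $M_0$, with $k\to k$ added to every stage;
3. the stage $\{0\to-k,\ k\to0\}$;
4. $M_1$, with $-k\to-k$ added to every stage;
5. the stage $\{-k\to0,\ 0\to0\}$.

By induction, a maze can be crossed from level $0$ to level $0$ exactly when its subformula is true.

To every stage of the maze for the whole formula, add the *bypass* $n+1\to n+1$. Add also a first stage $\{0\to0,\ 0\to n+1\}$ and a last stage $J$ with tracks $\{0\to0,\ n+1\to n+1\}$. There are now $S<2^{n+2}$ stages, each with between $1$ and $K=n+2$ tracks. The tracks of any given stage can be found in polynomial time by descending the recursion.

The potential is (22), together with a toll $C'S^3\|St\|\sin^2\pi\alpha$ during $J$, where $C'$ is a large constant. If the formula is true, let $\beta$ cross the maze and finish at level $0$, so that $\mathcal P(\beta)=0$. Otherwise let $\beta$ take the bypass, so that $\mathcal P(\beta)=O(S^2)$. Both routes have speed $S$.

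Apply Lemma 3 with $Y=O(S^2)$ and $\eta=1/(400(n+1))$. The phase then stays within a hundredth of a level of the tracks. Within a stage, each connected group of tracks is a single track, a fork or a merge, and different groups are at least one level apart. Each left end of a group is joined to each of its right ends. The phase therefore determines a walk through the maze.

If the formula is false, this walk must finish on the bypass, at phase $\frac14$. If it is true, (a) gives $\mathcal P(\alpha)\le CS^2$, whereas finishing on the bypass costs at least $C'S^2/12$. So for large $C'$ the walk finishes at phase $0$.

We can take $A=2^{O(n^2)}$, and Lemma 2 completes the proof. □

## 6. THE TRINOMIAL CASE

With two dimensions we can use exponentially many rows, each storing a variable in its phase.

**THEOREM 5.** *Let $\mathcal K$ be a language accepted in nondeterministic time $2^{O(n)}$, and let $\varepsilon>0$. Some explicit trinomial prior within $\varepsilon$ of uniform in total variation encodes $\mathcal K$, with $N=2^{O(n)}$ for strings of length $n$.*

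*Proof.* We use the standard representation of computations by tilings [20]. It gives a constant $K$ and, for each string $w$, an $M\times M$ grid of variables with values $1,\dots,K-1$, where $2\le M=2^{O(n)}$. Each adjacent pair has a constraint, computable in polynomial time from $w$ and its position. The constraints are satisfiable exactly when $w\in\mathcal K$. Constants below may depend on $K$.

Add a value $K$, called *blank*. Give an edge cost $0$ if both its ends are blank, or if neither is blank and its constraint holds. Give it cost $2$ otherwise. On one edge at the corner $(M,M)$, add a further cost $1$ if that corner is blank. The minimum total cost is $0$ if $w\in\mathcal K$ and $1$ otherwise. In every minimizing assignment, the corner is blank exactly when $w\notin\mathcal K$.

Let $\chi_k(\sigma)$ be $1$ if $\sigma\ge k$ and $-1$ otherwise. The indicator of $\sigma=k$ is $(\chi_k-\chi_{k+1})/2$. Hence four times the cost of an edge is a sum of boundedly many *terms*

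$$\pm\chi_k(\sigma)\chi_l(\tau),$$

where $\sigma$ and $\tau$ are the values at its ends.

*Layout.* Use $H=2M-1$ rows and $2M$ successive *epochs*. Variable $(i,j)$ occupies row $i-j+M$ during epochs $i+j-1$ and $i+j$. No two variables occupy a row at once. The edges from $(i,j)$ to $(i+1,j)$ and $(i,j+1)$ are handled in epoch $i+j$, when their ends occupy adjacent rows.

Each epoch starts with one stage in which the rows receiving new variables have zero potential. At all other times within the epochs, each row has $K$ tracks. Unless stated otherwise these are *at rest*, with track $\sigma$ at phase $\sigma/U$. Here $U$ is a large integer, chosen below.

*Tests.* A term $\pm\chi_k(\sigma)\chi_l(\tau)$ is tested in $U+2$ stages. In the first, the tracks of its two variables move linearly to

$$\frac\sigma U+\frac{\chi_k(\sigma)}4\qquad\text{and}\qquad\frac\tau U+\frac{\chi_l(\tau)}4,$$

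with a further $\frac12$ added to the second if the sign is negative. They are held there for $U$ stages and then return. Distinct tracks of a row remain at least $1/U$ apart modulo one.

Only one test takes place at a time. Give each epoch a slot for every adjacent pair of rows and every possible term number, leaving unused slots at rest. Let $F=O(MH)$ be the total number of slots.

After the last epoch, move the blank track of the corner up by $\frac14$ in one stage, and hold it for a further stage $J$. All other tracks stay at rest, and $i_0$ is the corner's row. Finally, add a stage with zero potentials at each end of the schedule, so that a route can meet its endpoint conditions. There are $S=FU+O(F)$ stages, and their tracks are computable in polynomial time. The potentials are given by (22).

*Cost.* Every assignment gives a route of speed $S$ on which the potentials vanish. Conversely, phases which stay within $\eta=1/(3U)$ of the tracks determine an assignment, since they cannot pass from one track to another.

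While a test is held, its two rows have phases within $O(1/U)$ of $\pm\frac14$. To this accuracy the phases agree if the term is $1$ and differ by $\frac12$ if it is $-1$. By (5), their interaction is

$$\tfrac12W(0)\big(1\pm\chi_k(\sigma)\chi_l(\tau)\big)+O(\Gamma/U).$$

Since $W$ is even, every other adjacent pair contributes $W(0)$ or $W(\frac14)$ up to the same error, independently of the assignment. The stages outside the holding periods have total length $O(1/U)$. So the interaction part of $\mathcal P$ is

$$Q+\frac{2U}S\,W(0)\cdot(\text{cost of the assignment})+O(H\Gamma/U),\tag{23}$$

where $Q$ does not depend on the assignment.

One unit of cost contributes at least $c\Gamma/F$ to (23). Take $U=C'HF$ and $\Gamma=C'HFS^2$, for a large integer constant $C'$. Then the error in (23), and the error $CHS^2$ in (a), are each less than a quarter of that amount.

Let $\beta$ be the route of a minimizing assignment. Choose $\Lambda$ by Lemma 3, with $Y=O(H\Gamma)$ and $\eta=1/(3U)$. Any phases satisfying (a) and (b) then determine an assignment. By (a) and (23), its cost exceeds the minimum by less than one, so it is minimizing. During $J$, the corner's phase is therefore within $(K+1)/U\le1/400$ of $0$ if $w\in\mathcal K$, and of $\frac14$ otherwise.

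As $K$ is constant, all the parameters, including $A$, are $2^{O(n)}$. Lemma 2 completes the proof. □

**COROLLARY 6.** *There are explicit trinomial priors, arbitrarily close to uniform in total variation, for each of which:*

*(i) SMML ESTIMATE is NEXP-hard;*

*(ii) there is a constant $c>0$ such that no deterministic algorithm solves it in time $O(N^c)$;*

*(iii) no deterministic algorithm solves it in time polynomial in $N$, unless EXP = NEXP.*

*Proof.* Let $\mathcal K$ consist of the triples formed by a nondeterministic one-tape machine, an input, and a time bound in binary within which the machine accepts that input. This language is NEXP-complete and is accepted in nondeterministic time $2^{O(n)}$. Theorem 5 gives (i). Since $N=2^{O(n)}$, an algorithm polynomial in $N$ would put $\mathcal K$ in EXP, which gives (iii).

By the time hierarchy theorem [21], some language is decidable in time $O(2^n)$ but not in time $O(2^{n/3})$. It reduces to $\mathcal K$ in polynomial time with linear growth in length. It therefore reduces to SMML ESTIMATE with $N\le2^{Cn}$, and (ii) follows with $c=1/(4C)$. □

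## 7. CONCLUSIONS

The dependence of an SMML estimate on data which was never observed is a real computational obstacle. At accuracy $N^{-3}$, and for suitable fixed explicit priors, finding a single estimate is PSPACE-complete with two outcomes and NEXP-hard with three. In the latter case it provably takes time exponential in the length of the counts.

Our arguments do not give hardness when the expected message length may exceed the minimum by a fixed constant. Nor do they apply to the uniform prior itself, since the computation is carried by the fine structure of the prior. It remains open whether the binomial estimate for the uniform prior can be found in time polynomial in $\log N$, and whether the trinomial estimate for that prior can be found in time polynomial in $N$.
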